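# On the complexity of optimal completions of incomplete pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Eigenvector Method extends to incomplete pairwise comparison matrices by choosing the missing elements so that the Perron eigenvalue is minimal. With $n$ objects and $m$ known comparisons, this problem has $\binom n2-m$ variables. Suppose that the graph of the known comparisons is connected. We show that the optimal completion (represented by one vector of length $n$), its Perron eigenvalue and its weight vector can be computed to accuracy $\varepsilon$ in an expected number of $m\log^{O(1)}(nU/\varepsilon)$ real arithmetic operations, where $U$ is the largest element of the optimal completion. Nothing is assumed about the level of inconsistency or about a spectral gap. The main tool is a path-following method for order-preserving maps of log-sum-exp type. In contrast, the problem is NP-hard if the missing elements must be taken from Saaty's discrete scale.

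**Keywords:** Multiple criteria analysis, Incomplete pairwise comparison matrix, Perron eigenvalue, Laplacian solvers, Computational complexity

## 1 Introduction

A pairwise comparison matrix $\mathbf A=[a_{ij}]_{i,j=1,\dots,n}$ satisfies $a_{ij}>0$ and $a_{ij}=1/a_{ji}$. In Saaty's **Eigenvector Method** (*EM*) [20], the weights of the $n$ objects are given by the right Perron vector, and inconsistency is measured by the Perron eigenvalue $\lambda_{max}\ge n$.

In large problems only some of the pairs are compared. They form the $m$ edges of a graph $G=(V,E)$. Shiraishi, Obata and Daigo [21] proposed to arrange the missing elements in a vector $\mathbf x$ and to solve

$$\Lambda=\min_{\mathbf x>\mathbf 0}\lambda_{max}(\mathbf A(\mathbf x)).\tag{1}$$

Bozóki, Fülöp and Rónyai [8] proved that (1) is convex in the logarithms of the variables, and that the optimal completion $\mathbf A^*$ is unique if and only if $G$ is connected. They obtained the same criterion for the **Logarithmic Least Squares Method** (*LLSM*). Problem (1) has since become the basis of inconsistency thresholds for incomplete matrices [2, 3]; see [14] for a survey.

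Computationally, the two methods have remained far apart. *LLSM* requires one Laplacian system, which can be solved in time nearly linear in $m$ [22]. Problem (1) has more variables when fewer comparisons are known: in the chess tournament studied by Csató [13], 810 matches between 149 teams leave 10216 variables. Cyclic coordinates [8], Newton iteration [1] and, for a constrained version, the Nelder–Mead method [24] have been proposed, to our knowledge without bounds on the running time. General geometric programming (see [15]) gives polynomial bounds, but it is applied to a program with $\Theta(n^2)$ terms. Nearly linear time algorithms are known for the Perron vector of one *given* matrix [4] and for matrix scaling and balancing [12], with logarithmic dependence on the range of the solution. These results do not cover minimization over reciprocal completions.

The first main result of the paper (Theorem 3) gives a bound of the same kind for (1). Let $G$ be connected, with diameter $D$. Let $S$ be the largest known element and $U$ the largest element of $\mathbf A^*$. Then $\Lambda$, the *EM* weights and an implicit description of $\mathbf A^*$ can be computed to accuracy $\varepsilon$ in an expected number of

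$$m\log^{O(1)}(nU/\varepsilon)\qquad\text{or, alternatively,}\qquad mD\log^{O(1)}(nS/\varepsilon)\tag{2}$$

operations. Arithmetic operations, comparisons, $\exp$ and $\log$ on real numbers are counted at unit cost. If $U$ and $1/\varepsilon$ are polynomial in $n$, the cost is within a polylogarithmic factor of that of reading the input. For sparse graphs it is then asymptotically smaller than the number of variables in (1).

The second main result (Theorem 2) is the tool behind the first. It concerns order-preserving maps whose coordinates are smoothed maxima or smoothed minima. If such a map has an additive eigenvector whose components lie in an interval of length $R$, then the eigenvector equation can be solved to accuracy $\delta$ with $O(R\log^2(4R/\delta))$ sparse linear systems. Earlier methods for related nonlinear eigenproblems include homotopy methods [9] and Krasnoselskii–Mann iteration under an irreducibility assumption [6]. Theorem 2 needs neither convexity nor irreducibility.

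The third main result (Theorem 4) concerns the variant of (1), considered in [2, 3], in which the missing elements must belong to Saaty's scale $\{1/9,\dots,1/2,1,2,\dots,9\}$. This variant is NP-hard, even if $S\le3$ and $D\le4$.

Several ideas are adapted from elsewhere. Section 2 uses the derivative of the Perron root [18] and the scaling of Stoer and Witzgall [23]. In Section 3, the gradual reduction of a diagonal shift follows [4, 11], and Lemma 1 is a discrete analogue of Tevzadze's contraction argument for quadratic backward stochastic equations [25]. The iteration of Section 4 is a Bregman proximal method in the spirit of [19], and its monotone system resembles Guéant's scheme for mean field games [17]. The algorithm is assembled in Section 5. The reduction in Section 6 uses the bilinear form of Max-Cut [7] and pseudorandom padding [5].

## 2 The structure of the optimal completion

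### 2.1 Notation

Throughout, $n\ge2$ and $G$ is connected. Products, quotients, functions and inequalities of vectors are meant componentwise. We write $\|\cdot\|$ for the maximum norm, and $\operatorname{osc}\mathbf x=\max_i x_i-\min_i x_i$.

Let $\mathbf A_0$ contain the known off-diagonal elements of $\mathbf A$, and zeros elsewhere. Let $\mathbf A_G$ be the adjacency matrix of $G$, let $\mathbf J$ be the all-ones matrix, and put $\mathbf Z=\mathbf J-\mathbf A_G$. For a matrix $\mathbf X$ and $\mathbf y\in\mathbb R^n$, the matrix

$$\mathbf X[\mathbf y]=[x_{ij}e^{y_j-y_i}]$$

is similar to $\mathbf X$. Two elementary facts will be used repeatedly.

First, if $\mathbf X\ge0$ and $\mathbf q>\mathbf 0$, then $\mathbf q^T\mathbf X[\mathbf y]\mathbf q$ is convex in $\mathbf y$. Its partial derivatives are $q_i\big((\mathbf X[\mathbf y]^T\mathbf q)_i-(\mathbf X[\mathbf y]\mathbf q)_i\big)$, and their sum is zero. If their absolute values at $\mathbf y$ are at most $\omega q_i^2$, it follows that for every $\mathbf y'$

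$$\mathbf q^T\mathbf X[\mathbf y]\mathbf q\le\mathbf q^T\mathbf X[\mathbf y']\mathbf q+\tfrac\omega2\operatorname{osc}(\mathbf y-\mathbf y')\,\mathbf q^T\mathbf q.\tag{3}$$

Second, if $\mathbf W$ is symmetric, $\mathbf q>\mathbf 0$ and $\mathbf s\in\mathbb R^n$, expanding the squares gives

$$\sum_i\frac{(\mathbf W\mathbf q)_i}{q_i}s_i^2-\mathbf s^T\mathbf W\mathbf s=\sum_{i<j}w_{ij}q_iq_j\Big(\frac{s_i}{q_i}-\frac{s_j}{q_j}\Big)^2.\tag{4}$$

### 2.2 A saddle point

Let $\mathbf w$ and $\mathbf v$ be right and left Perron vectors of $\mathbf A^*$, with $\sum_iw_i=1$ and $\mathbf v^T\mathbf w=1$. Put

$$\mathbf u=\sqrt{\mathbf w/\mathbf v},\qquad\mathbf y^*=\log\mathbf u,\qquad\mathbf q^*=\sqrt{\mathbf w\mathbf v},$$

so that $\sum_i(q_i^*)^2=1$. Define

$$\mathcal L(\mathbf q,\mathbf y)=\mathbf q^T(\mathbf A_0[\mathbf y]+\mathbf Z)\mathbf q,\qquad Y(\mathbf y)=\sum_{\{i,j\}\in E}q_i^*q_j^*\big((y_i-y_i^*)-(y_j-y_j^*)\big)^2.$$

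**Proposition 1.**

(a) At every missing position, $a^*_{ij}=u_i/u_j$. The vector $\mathbf q^*$ is both a right and a left Perron vector of $\mathbf A^*[\mathbf y^*]=\mathbf A_0[\mathbf y^*]+\mathbf Z$.

(b) $\mathcal L(\mathbf q,\mathbf y^*)\le\Lambda\,\mathbf q^T\mathbf q$ for all $\mathbf q$.

(c) $\mathcal L(\mathbf q^*,\mathbf y)\ge\Lambda+Y(\mathbf y)$ for all $\mathbf y$.

(d) $n\le\Lambda\le nS$, $\ q_i^*\ge1/(nS)$, and $\operatorname{osc}\mathbf y^*\le\min\{2\log U,\ 3n\log(nS)\}$.

**Proof of Proposition 1:** At a missing position, the derivative of $\lambda_{max}$ with respect to $\log a_{ij}$ is $v_ia^*_{ij}w_j-v_jw_i/a^*_{ij}$. It vanishes at the optimum, so $a^*_{ij}=u_i/u_j$. The Perron vectors of $\mathbf A^*[\mathbf y^*]$ are $\mathbf w/\mathbf u$ and $\mathbf v\mathbf u$, and both equal $\mathbf q^*$. This proves (a).

The symmetric part $\mathbf M$ of $\mathbf A^*[\mathbf y^*]$ is positive and satisfies $\mathbf M\mathbf q^*=\Lambda\mathbf q^*$. Hence its largest eigenvalue is $\Lambda$, which gives (b).

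By (a), the function $\mathcal L(\mathbf q^*,\cdot)$ has value $\Lambda$ and zero gradient at $\mathbf y^*$. Up to a constant, it equals $\sum_{\{i,j\}\in E}2q_i^*q_j^*\cosh(\log a_{ij}-y_i+y_j)$. Since $\cosh''\ge1$, (c) follows.

Filling in ones shows that $\Lambda\le nS$. All elements of $\mathbf M$ are at least 1, so $\Lambda q_i^*\ge\sum_jq_j^*\ge1$. On an edge we have $a_{ij}e^{y_j^*-y_i^*}q_j^*\le\Lambda q_i^*\le nS$, hence $y_j^*-y_i^*\le3\log(nS)$. Summing along a path bounds $\operatorname{osc}\mathbf y^*$ by $3n\log(nS)$. Finally, the elements of $\mathbf A^*$ lie in $[1/U,U]$, so the eigenvector equations give $w_i/w_j\le U^2$ and $v_j/v_i\le U^2$. $\square$

By (a), the single vector $\mathbf u$ describes the whole optimal completion.

**Example 1.** For the $8\times8$ matrix of [8, Section 5], the optimal values reported at the missing positions $(2,3)$, $(3,4)$, $(4,5)$ and $(2,5)$ are $0.3300$, $9.9205$, $0.5253$ and $1.7197$. The last is the product of the first three, as (a) requires.

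## 3 Eigenvectors of maps of log-sum-exp type

**Definition 1.** A map $T:\mathbb R^N\to\mathbb R^N$ is of *log-sum-exp type* if

$$T_i(\mathbf x)=\sigma_i\log\sum_kg_{ik}\exp(\sigma_i\boldsymbol\pi_{ik}^T\mathbf x),\qquad i=1,\dots,N,$$

where $\sigma_i\in\{1,-1\}$, $g_{ik}>0$, the $\boldsymbol\pi_{ik}$ are probability vectors, and the sums are finite and nonempty. The *size* $|T|$ is the total number of nonzero components of the $\boldsymbol\pi_{ik}$.

Such a map preserves order and commutes with the addition of constants. Therefore

$$\operatorname{osc}(T(\mathbf x)-T(\mathbf x'))\le\operatorname{osc}(\mathbf x-\mathbf x').\tag{5}$$

We use the following known result on linear systems.

**Theorem 1.** (Ahmadinejad, Jambulapati, Saberi and Sidford [4, Theorem 2], with the solver of Cohen et al. [10]; see also [11].) Let $\mathbf P$ be a row-stochastic matrix with $M$ nonzero elements, let $0<\tau,\zeta<1$ and $\|\mathbf z\|\le1$. A vector $\mathbf h$ with

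$$\|(\mathbf I-(1-\tau)\mathbf P)\mathbf h-\mathbf z\|\le\zeta\tag{6}$$

can be computed in an expected number of $M\log^{O(1)}(2M/(\tau\zeta))$ operations.

The condition parameter in [4] is at most $M/\tau$ here. The cited algorithms may fail with small probability, but (6) can be checked and a failed run repeated. By *solving a system* we always mean finding $\mathbf h$ as in (6).

**Theorem 2.** Let $T$ be of log-sum-exp type, and let $R\ge1$ and $0<\delta<1$ be given. Suppose that $T(\mathbf x^*)=\mathbf x^*+\mu\mathbf 1$ for some $\mu\in\mathbb R$ and some $\mathbf x^*$ with $\operatorname{osc}\mathbf x^*\le R$. Then a vector $\mathbf x$ with

$$\operatorname{osc}\mathbf x\le3R,\qquad\|T(\mathbf x)-\mathbf x-\mu\mathbf 1\|\le\delta$$

can be found by solving $O(R\log^2(4R/\delta))$ systems, with $O(|T|)$ further operations per system. In each system, $M\le|T|$, $\tau\ge\delta/(5R)$ and $\zeta=\tau^2/128$.

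We follow the zero of

$$f_\tau(\mathbf x)=(1-\tau)T(\mathbf x)-\mathbf x$$

as $\tau$ decreases. The essential point is that the constants in the next lemma do not depend on $\tau$, $N$ or $T$.

**Lemma 1.** Let $0<\tau<1$ and $\|f_\tau(\mathbf x)\|\le\tau/16$. Then a point $\mathbf x'$ with $\|f_\tau(\mathbf x')\|\le\tau/32$ can be found by solving $\lceil\log_3(4/\tau)\rceil$ systems with $\zeta=\tau^2/128$.

**Proof of Lemma 1:** Put $\gamma=1-\tau$. The Jacobian $\mathbf P$ of $T$ at $\mathbf x$ is stochastic. Its $i$-th row is $\sum_kp_{ik}\boldsymbol\pi_{ik}^T$, where the probabilities $p_{ik}$ are proportional to $g_{ik}\exp(\sigma_i\boldsymbol\pi_{ik}^T\mathbf x)$. Let

$$\boldsymbol\Gamma=(\mathbf I-\gamma\mathbf P)^{-1}=\sum_{t\ge0}\gamma^t\mathbf P^t,\qquad\|\mathbf b\|_\Gamma=\big\|\boldsymbol\Gamma|\mathbf b|\big\|.$$

This is a norm, and it satisfies $\|\mathbf b\|\le\|\mathbf b\|_\Gamma\le\|\mathbf b\|/\tau$ and $\|\boldsymbol\Gamma\mathbf b\|\le\|\mathbf b\|_\Gamma$.

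*A variance estimate.* Let $\mathcal V(\mathbf h)=\mathbf P(\mathbf h^2)-(\mathbf P\mathbf h)^2\ge\mathbf 0$. If $\mathbf h=\boldsymbol\Gamma\mathbf b$, then $\gamma\mathbf P\mathbf h=\mathbf h-\mathbf b$, and so

$$\gamma\mathcal V(\mathbf h)\le\gamma\mathbf P(\mathbf h^2)-(\mathbf h-\mathbf b)^2\le-(\mathbf I-\gamma\mathbf P)(\mathbf h^2)+2\mathbf h\mathbf b.$$

Multiplication by the nonnegative matrix $\boldsymbol\Gamma$ gives

$$\|\gamma\mathcal V(\boldsymbol\Gamma\mathbf b)\|_\Gamma\le2\|\mathbf b\|_\Gamma^2.\tag{7}$$

*The remainder.* Let $\rho(\mathbf h)=T(\mathbf x+\mathbf h)-T(\mathbf x)-\mathbf P\mathbf h$. Fix $i$, let $\mathbb E$ denote the average over $k$ with weights $p_{ik}$, and put $\xi_k(\mathbf h)=\boldsymbol\pi_{ik}^T\mathbf h-(\mathbf P\mathbf h)_i$. Then

$$\rho_i(\mathbf h)=\sigma_i\log\mathbb E\,e^{\sigma_i\xi(\mathbf h)},\qquad\mathbb E\,\xi(\mathbf h)=0.$$

Jensen's inequality gives $\mathbb E\,e^{\sigma_i\xi(\mathbf h)}\ge1$ and $\mathbb E\,\xi(\mathbf h)^2\le\mathcal V_i(\mathbf h)$. If $\|\mathbf h\|\le1/8$, then $|\xi_k(\mathbf h)|\le1/4$, hence $|e^{\sigma_i\xi_k(\mathbf h)}-1|\le\frac43|\xi_k(\mathbf h)|$. The derivative in a direction $\mathbf h'$ therefore satisfies

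$$|\rho_i'(\mathbf h)\mathbf h'|=\frac{\big|\mathbb E\big[(e^{\sigma_i\xi(\mathbf h)}-1)\,\xi(\mathbf h')\big]\big|}{\mathbb E\,e^{\sigma_i\xi(\mathbf h)}}\le\frac43\sqrt{\mathcal V_i(\mathbf h)\mathcal V_i(\mathbf h')}.\tag{8}$$

*A contraction.* Define $\Phi(\mathbf b)=f_\tau(\mathbf x)+\gamma\rho(\boldsymbol\Gamma\mathbf b)$, so that

$$f_\tau(\mathbf x+\boldsymbol\Gamma\mathbf b)=\Phi(\mathbf b)-\mathbf b.$$

Suppose that $\|\mathbf b\|_\Gamma\le1/8$. By (8), the Cauchy–Schwarz inequality in each row of $\boldsymbol\Gamma$, and (7),

$$\|\Phi'(\mathbf b)\mathbf b'\|_\Gamma\le\tfrac83\|\mathbf b\|_\Gamma\|\mathbf b'\|_\Gamma\le\tfrac13\|\mathbf b'\|_\Gamma.$$

Thus $\Phi$ has Lipschitz constant $1/3$ on this ball. Moreover, $\|\Phi(\mathbf 0)\|_\Gamma\le1/16$.

Start from $\mathbf h^0=\mathbf 0$ and write $\mathbf b^t=(\mathbf I-\gamma\mathbf P)\mathbf h^t$. Obtain $\mathbf h^{t+1}$ by solving the system with right-hand side $\Phi(\mathbf b^t)=f_\tau(\mathbf x)+\gamma\rho(\mathbf h^t)$. Then $\|\mathbf b^{t+1}-\Phi(\mathbf b^t)\|_\Gamma\le\tau/128$. The iterates stay in the ball, because $\frac1{16}+\frac1{24}+\frac1{128}<\frac18$.

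The numbers $e_t=\|\Phi(\mathbf b^t)-\mathbf b^t\|_\Gamma$ satisfy

$$e_{t+1}\le\tfrac13\big(e_t+\tfrac\tau{128}\big)+\tfrac\tau{128},$$

whence $e_t\le3^{-t}/16+\tau/64$. Take $\mathbf x'=\mathbf x+\mathbf h^t$ with $t=\lceil\log_3(4/\tau)\rceil$. $\square$

**Proof of Theorem 2:** We maintain the inequality $\|f_\tau(\mathbf x)\|\le\tau/32$, starting from $\tau=1$ and $\mathbf x=\mathbf 0$. The identity

$$\mathbf x-\mathbf x^*=(1-\tau)\big(T(\mathbf x)-T(\mathbf x^*)+\mu\mathbf 1\big)-\tau\mathbf x^*-f_\tau(\mathbf x)$$

and (5) imply $\operatorname{osc}(\mathbf x-\mathbf x^*)\le R+1/16$. Consequently, $\operatorname{osc}\mathbf x\le3R$ and $\operatorname{osc}T(\mathbf x)\le3R$.

Put $\tau'=(1-\frac1{100R})\tau$. Since $f_{\tau'}(\mathbf x)=f_\tau(\mathbf x)+(\tau-\tau')T(\mathbf x)$, we have

$$\operatorname{osc}f_{\tau'}(\mathbf x)\le\frac\tau{16}+\frac{3\tau}{100}\le\frac{\tau'}8.$$

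Adding $t\mathbf 1$ to $\mathbf x$ subtracts $\tau't\mathbf 1$ from $f_{\tau'}(\mathbf x)$. After a suitable shift, therefore, $\|f_{\tau'}(\mathbf x)\|\le\tau'/16$, and Lemma 1 restores the inequality for $\tau'$.

After $O(R\log(4R/\delta))$ such steps, $\tau\le\delta/(4R)$ holds for the first time. Then

$$\operatorname{osc}(T(\mathbf x)-\mathbf x)\le\tau/16+3R\tau\le\delta.$$

Order preservation gives $T_i(\mathbf x)-x_i\le\mu$ at an index where $\mathbf x-\mathbf x^*$ is largest, and the reverse inequality where it is smallest. Hence $\|T(\mathbf x)-\mathbf x-\mu\mathbf 1\|\le\delta$. $\square$

**Remark 1.** The procedure can be run without knowing whether $\mathbf x^*$ exists. It is stopped if the hypothesis of Lemma 1 fails, so the bound on the work always holds.

## 4 An iteration with a universal rate of convergence

The matrix $\mathbf Z=\mathbf J-\mathbf A_G$ represents the missing elements and the diagonal. Its first term has rank one, and will be handled by Theorem 2. Its second term is frozen at the previous iterate. For $\mathbf q>\mathbf 0$, let $c_i(\mathbf q)=(\mathbf A_G\mathbf q)_i/q_i$.

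**Definition 2.** A pair $(\mathbf q,\mathbf y)$ with $\mathbf q>\mathbf 0$ is a *$\lambda$-successor* of $\mathbf q^\circ>\mathbf 0$ if

$$\frac{(\mathbf A_0[\mathbf y]\mathbf q)_i+(\mathbf A_0[\mathbf y]^T\mathbf q)_i}{2q_i}+\frac{\sum_jq_j}{q_i}\le\lambda+c_i(\mathbf q^\circ),\qquad i=1,\dots,n.\tag{9}$$

Condition (9) can be checked in $O(m)$ operations. To measure progress, put $\Delta_{ij}(\mathbf q)=q_iq_j(q_i^*/q_i-q_j^*/q_j)^2$ and

$$\Delta(\mathbf q)=\sum_{\{i,j\}\in E}\Delta_{ij}(\mathbf q),\qquad\operatorname{err}(\mathbf q,\mathbf y)=\sum_{i<j}\Delta_{ij}(\mathbf q)+Y(\mathbf y).$$

**Lemma 2.** If $(\mathbf q,\mathbf y)$ is a $\lambda$-successor of $\mathbf q^\circ$, then

$$2\Delta(\mathbf q)\le\Delta(\mathbf q)+\operatorname{err}(\mathbf q,\mathbf y)\le\Delta(\mathbf q^\circ)+\lambda-\Lambda.$$

**Proof of Lemma 2:** The first inequality is immediate. For the second, apply (4) with $\mathbf s=\mathbf q^*$ to $\mathbf W=\frac12(\mathbf A_0[\mathbf y]+\mathbf A_0[\mathbf y]^T)+\mathbf J$. By reciprocity, $w_{ij}\ge2$ on the edges of $G$, while $w_{ij}=1$ elsewhere. Together with (9), this gives

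$$\Delta(\mathbf q)+\sum_{i<j}\Delta_{ij}(\mathbf q)\le\lambda+\Big(\sum_ic_i(\mathbf q^\circ)(q_i^*)^2-\mathbf q^{*T}\mathbf A_G\mathbf q^*\Big)-\mathcal L(\mathbf q^*,\mathbf y).$$

The expression in parentheses equals $\Delta(\mathbf q^\circ)$, by (4) applied to $\mathbf A_G$. Proposition 1(c) completes the proof. $\square$

Up to the term $\lambda-\Lambda$, each step thus halves $\Delta$, whatever the graph and the data are. It remains to compute successors.

Fix $0<\theta<1$. We define a matrix $\mathbf B\ge\mathbf A_0$ and numbers $\eta,\ell$ in two ways, corresponding to the two bounds in (2).

* **Variant I.** For a guess $U_0\ge S$ of $U$, let $\eta=\theta/(4nU_0^2)$ and $\ell=2$. Obtain $\mathbf B$ from $\mathbf A_0$ by adding $\eta$ to the off-diagonal elements of the first row and column.
* **Variant II.** Let $\mathbf B=\mathbf A_0$ and $\eta=1/S$. Let $\ell$ be twice the depth of a breadth-first search tree of $G$, so that $D\le\ell\le2D$.

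In both variants, any index can be reached from any other in at most $\ell$ steps along elements of $\mathbf B$ that are at least $\eta$.

**Proposition 2.** Let $\mathbf q^\circ>\mathbf 0$ and $\lambda\ge n$. Put

$$d_i=\lambda-\theta/4+c_i(\mathbf q^\circ),\qquad\bar d=\max_id_i,\qquad R=(\ell+2)\log(\bar d/\eta).$$

There is a procedure that solves $O(R\log^2(nSR\bar d/\theta))$ systems of order $2n$, each with $O(m)$ nonzero elements, and either returns a $\lambda$-successor of $\mathbf q^\circ$ or reports failure. It does not fail if $\lambda\ge\Lambda+\theta$ and, in Variant I, $U_0\ge U$.

**Proof of Proposition 2:** Define $T$ on pairs $(\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^{2n}$ by

$$T_i=\log\frac{\sum_jb_{ij}e^{\alpha_j}+e^{(\alpha_i+\beta_i)/2}}{d_i},\qquad T_{n+i}=-\log\frac{\sum_jb_{ji}e^{-\beta_j}+e^{-(\alpha_i+\beta_i)/2}}{d_i}.$$

This map is of log-sum-exp type and has size $O(m)$. In the coordinates $\mathbf y=(\boldsymbol\alpha+\boldsymbol\beta)/2$ and $\mathbf q=e^{(\boldsymbol\alpha-\boldsymbol\beta)/2}$,

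$$d_ie^{T_i-\alpha_i}=\frac{(\mathbf B[\mathbf y]\mathbf q)_i+1}{q_i},\qquad d_ie^{\beta_i-T_{n+i}}=\frac{(\mathbf B[\mathbf y]^T\mathbf q)_i+1}{q_i}.\tag{10}$$

Let $\delta=\theta/\big(4(1+3R+3n\log(nS))\big)$. Run the algorithm of Theorem 2 with bound $R$ and accuracy $\delta/(2\bar d)$. Return the resulting pair $(\mathbf q,\mathbf y)$ if it satisfies (9), and report failure otherwise. The bound on the work follows from Remark 1.

From now on, assume that $\lambda\ge\Lambda+\theta$ and, in Variant I, that $U_0\ge U$. Write $Q=\sum_iq_i$. For every $\mathbf q>\mathbf 0$, Proposition 1(d) gives $\mathbf q^T(\mathbf B-\mathbf A_0)[\mathbf y^*]\mathbf q\le\frac\theta4\mathbf q^T\mathbf q$, and (4) gives $\mathbf q^T\mathbf A_G\mathbf q\le\sum_ic_i(\mathbf q^\circ)q_i^2$. Adding these inequalities to Proposition 1(b), we obtain

$$\mathbf q^T\mathbf B[\mathbf y^*]\mathbf q+Q^2\le\sum_i(d_i-\theta/2)q_i^2.\tag{11}$$

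*Step 1: approximate fixed points satisfy $Q\le1$.* Suppose that, for each $i$, both quantities in (10) are within $\delta'$ of $d_i$, where $\delta'(1+\operatorname{osc}(\mathbf y-\mathbf y^*))\le\theta/2$. Using (3) with $\omega=2\delta'$, we get

$$\sum_id_iq_i^2\le\mathbf q^T\mathbf B[\mathbf y]\mathbf q+Q+\delta'\mathbf q^T\mathbf q\le\mathbf q^T\mathbf B[\mathbf y^*]\mathbf q+Q+\tfrac\theta2\mathbf q^T\mathbf q.$$

Comparison with (11) yields $Q^2\le Q$.

*Step 2: $T$ has a fixed point of oscillation at most $R$.* Let

$$s_i(\boldsymbol\alpha)=d_i-\sum_jb_{ij}e^{\alpha_j-\alpha_i},\qquad\Omega=\{\boldsymbol\alpha:s_i(\boldsymbol\alpha)>0\text{ for all }i\}.$$

By the Perron–Frobenius theorem, $\mathbf B[\mathbf y^*]-\operatorname{diag}(\mathbf d)$ has a positive eigenvector $\mathbf z$. Its eigenvalue is negative by (11). Hence $\mathbf y^*+\log\mathbf z\in\Omega$, and $\Omega$ is not empty.

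On $\Omega$ we have $b_{ij}e^{\alpha_j-\alpha_i}<\bar d$, so $\operatorname{osc}\boldsymbol\alpha\le\ell\log(\bar d/\eta)$. The function $\sum_i1/s_i$ is invariant under the addition of constants, and tends to infinity at the boundary of $\Omega$. It therefore attains its minimum over $\Omega$ at some $\boldsymbol\alpha$.

Put $q_i=1/s_i(\boldsymbol\alpha)$, $\mathbf y=\boldsymbol\alpha-\log\mathbf q$ and $\boldsymbol\beta=\boldsymbol\alpha-2\log\mathbf q$. The first quantity in (10) equals $d_i$ by the definition of $s_i$. The first-order conditions read

$$0=\sum_kq_k^2b_{ki}e^{\alpha_i-\alpha_k}-q_i^2\sum_jb_{ij}e^{\alpha_j-\alpha_i}=q_i\big((\mathbf B[\mathbf y]^T\mathbf q)_i-(\mathbf B[\mathbf y]\mathbf q)_i\big),$$

so the second quantity equals $d_i$ as well. Thus $(\boldsymbol\alpha,\boldsymbol\beta)$ is a fixed point. By (10) and Step 1 with $\delta'=0$, we have $1/\bar d\le q_i\le1$. Therefore $0\le\beta_i-\alpha_i\le2\log\bar d$, and $\operatorname{osc}(\boldsymbol\alpha,\boldsymbol\beta)\le R$.

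*Step 3: the output satisfies (9).* By Step 2, Theorem 2 applies with $\mu=0$. At the computed point, $\operatorname{osc}\mathbf y\le3R$, and both quantities in (10) are within $\delta$ of $d_i$. By Proposition 1(d) and the choice of $\delta$, Step 1 gives $Q\le1$. Average the two quantities in (10), and use $\mathbf B\ge\mathbf A_0$ and $\delta\le\theta/4$. The result is (9). $\square$

## 5 Computing the optimal completion

The main result of the paper is as follows.

**Theorem 3.** Let the graph of the incomplete pairwise comparison matrix $\mathbf A$ be connected, and let $0<\varepsilon<1$. There is a randomized algorithm that, given the list of known elements and $\varepsilon$, returns a number $\hat\lambda$ and positive vectors $\hat{\mathbf u},\hat{\mathbf w}$ with the following property. If $\hat{\mathbf A}$ is the completion with $\hat a_{ij}=\hat u_i/\hat u_j$ at the missing positions, then

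$$\Lambda\le\lambda_{max}(\hat{\mathbf A})\le\hat\lambda\le\Lambda+\varepsilon,\qquad\Big|\log\frac{\hat a_{ij}}{a^*_{ij}}\Big|\le\varepsilon,\qquad\Big|\log\frac{\hat w_i}{w_i}\Big|\le\varepsilon$$

for all $i,j$. The algorithm has two variants.

(I) With $L=\log(nU/\varepsilon)$, Variant I solves $O(L^5)$ systems and uses an expected number of $mL^{O(1)}$ operations. It does not need to know $U$.

(II) With $L=\log(nS/\varepsilon)$, Variant II solves $O(DL^5)$ systems and uses an expected number of $mDL^{O(1)}$ operations.

We first establish a stopping rule. For a pair $(\mathbf q,\mathbf y)$ with $\mathbf q>\mathbf 0$, consider the $2n$ ratios

$$\frac{((\mathbf A_0[\mathbf y]+\mathbf Z)\mathbf q)_i}{q_i},\qquad\frac{((\mathbf A_0[\mathbf y]^T+\mathbf Z)\mathbf q)_i}{q_i}.\tag{12}$$

Since $\mathbf Z=\mathbf J-\mathbf A_G$, they can be computed in $O(m)$ operations. Let $r_+$ be the largest of them and $r_-$ the smallest. Define

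$$\operatorname{gap}=(r_+-r_-)\big(1+\operatorname{osc}\mathbf y+3n\log(nS)\big),$$

$$\operatorname{dist}=\operatorname{osc}(\mathbf y-\mathbf y^*)+\operatorname{osc}\log(\mathbf q/\mathbf q^*).$$

**Lemma 3.**

(a) $\operatorname{dist}\le n^2S\sqrt{\operatorname{err}}$.

(b) $\operatorname{err}\le r_+-\Lambda\le\operatorname{gap}$.

(c) If $\operatorname{dist}\le1$, then $\operatorname{gap}\le21n^3S^2\operatorname{dist}$.

**Proof of Lemma 3:** (a) With $\mathbf t=\log(\mathbf q/\mathbf q^*)$, we have

$$\Delta_{ij}(\mathbf q)=4q_i^*q_j^*\sinh^2\frac{t_i-t_j}2\ge\frac{(t_i-t_j)^2}{(nS)^2}.$$

Hence $\operatorname{osc}\mathbf t\le nS\sqrt{\operatorname{err}}$. By the definition of $Y$, the vector $\mathbf y-\mathbf y^*$ changes by at most $nS\sqrt{\operatorname{err}}$ along each edge. Any two vertices are joined by a path of at most $n-1$ edges, which proves (a).

(b) The pair $(\mathbf q,\mathbf y)$ is an $r_+$-successor of $\mathbf q$ itself, so Lemma 2 gives the first inequality. By Proposition 1(b) and (3),

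$$\Lambda\,\mathbf q^T\mathbf q\ge\mathcal L(\mathbf q,\mathbf y^*)\ge\big(r_--\tfrac12(r_+-r_-)\operatorname{osc}(\mathbf y-\mathbf y^*)\big)\mathbf q^T\mathbf q.$$

The second inequality now follows from Proposition 1(d).

(c) At $(\mathbf q^*,\mathbf y^*)$ all ratios (12) equal $\Lambda$. At $(\mathbf q,\mathbf y)$ they therefore lie between $\Lambda e^{-\operatorname{dist}}$ and $\Lambda e^{\operatorname{dist}}$. Thus $r_+-r_-\le3nS\operatorname{dist}$. The other factor of gap is at most $2+6n\log(nS)\le7n^2S$. $\square$

**Proof of Theorem 3:** Set

$$\varepsilon_0=\frac{\varepsilon^2}{n^4S^2},\qquad\theta=\Big(\frac{\varepsilon_0}{50n^5S^3}\Big)^2,\qquad K=\lceil\log_2(2n/\theta)\rceil.$$

The subroutine Test($\lambda$) starts from $\mathbf q^0=\mathbf 1$. For $k=1,\dots,K$, it uses Proposition 2 to compute a $\lambda$-successor $(\mathbf q^k,\mathbf y^k)$ of $\mathbf q^{k-1}$. It succeeds, and returns the last pair, if none of the $K$ calls fails. The algorithm is as follows.

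1. Set $\lambda_-=n$ and $\lambda_+=nS+1$, and run Test($\lambda_+$).
2. While $\lambda_+-\lambda_->\theta$, run Test at the midpoint. Replace $\lambda_+$ by the midpoint if the test succeeds, and $\lambda_-$ otherwise.
3. Take the pair $(\mathbf q,\mathbf y)$ returned by Test($\lambda_+$). If $\operatorname{gap}\le\varepsilon_0$, output $\hat\lambda=r_+$, $\hat{\mathbf u}=e^{\mathbf y}$, and $\hat{\mathbf w}=\mathbf qe^{\mathbf y}$ normalized to sum 1.

Variant I starts with $U_0=nS/\varepsilon$. If the test in step 1 or the check in step 3 fails, it squares $U_0$ and starts again.

*Every output is correct.* We have $\hat{\mathbf A}[\mathbf y]=\mathbf A_0[\mathbf y]+\mathbf Z$, so the Collatz–Wielandt bound gives $\lambda_{max}(\hat{\mathbf A})\le r_+$. By Lemma 3(a) and (b), $r_+\le\Lambda+\varepsilon$ and $\operatorname{dist}\le\varepsilon$. The bound on the missing elements follows from Proposition 1(a). Since $\mathbf w=\mathbf q^*e^{\mathbf y^*}$, we also have $\operatorname{osc}\log(\hat{\mathbf w}/\mathbf w)\le\varepsilon$. Both vectors have sum 1, which gives the bound on the weights.

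*The algorithm stops.* Consider Variant II, or Variant I with $U_0\ge U$. By Proposition 2, every test with $\lambda\ge\Lambda+\theta$ succeeds. Thus step 1 succeeds, and $\lambda_+\le\Lambda+2\theta$ after step 2. Since $\Delta(\mathbf q^0)\le n$ by (4), Lemma 2 shows that in a successful test

$$\Delta(\mathbf q^k)\le2^{-k}n+\max\{0,\lambda-\Lambda\}.$$

For the pair in step 3, Lemma 2 now gives $\operatorname{err}\le\Delta(\mathbf q^{K-1})+2\theta\le5\theta$. By Lemma 3(a) and (c), $\operatorname{gap}\le21n^5S^3\sqrt{5\theta}\le\varepsilon_0$.

*The work.* Condition (9) implies

$$c_i(\mathbf q^k)\le\frac{\sum_jq_j^k}{q_i^k}\le\lambda+c_i(\mathbf q^{k-1}).$$

Hence $\bar d\le n+K(nS+1)$ in every call of Proposition 2.

In Variant II there are $O(L)$ tests, each with $O(L)$ calls. Each call has $R=O(DL)$ and solves $O(DL^3)$ systems. In Variant I, $R=O(\log U_0)$, so one value of $U_0$ costs $O(\log^5U_0)$ systems. These bounds grow geometrically, and the last guess is at most $\max\{nS/\varepsilon,U^2\}$. Their sum is therefore $O(L^5)$.

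In both variants, every system has $O(m)$ nonzero elements and $\log(1/(\tau\zeta))=O(L)$. Theorem 1 completes the proof. $\square$

**Remark 2.** Since $D<n$, Variant II needs an expected number of at most $mn\log^{O(1)}(nS/\varepsilon)$ operations on every connected graph. Randomness enters only through Theorem 1, and any other linear solver may be substituted.

## 6 Completions on Saaty's scale

Let $\Sigma=\{1/9,\dots,1/2,1,2,\dots,9\}$. Denote by $\Lambda_\Sigma$ the minimum of $\lambda_{max}$ over the completions whose missing elements lie in $\Sigma$.

**Theorem 4.** It is NP-hard to decide whether $\Lambda_\Sigma$ is at most a given rational number. This holds even if the known elements lie in $\{1/3,1/2,1,2,3\}$ and $G$ has diameter at most 4.

Put $\psi(t)=t+1/t-2$. We use the following *labelling problem*. An incomplete pairwise comparison matrix $\mathbf C$ of order $k$ is given, with known elements in $\{1/3,1/2,1,2,3\}$. Some vertices are *fixed*, with prescribed label 1 or 3. The others are *free*, and may receive any label $s_i\in\Sigma$. A pair $i<j$ costs $\psi(c_{ij}s_j/s_i)$ if it is known, and $\min_{a\in\Sigma}\psi(as_j/s_i)$ if it is missing. Let $\mathrm{OPT}=O(k^2)$ be the least total cost.

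Extend $\mathbf C$ to a matrix $\mathbf A$ of order $n=k+k^7$ by adding $k^7$ *anchors*. For an anchor $z$, let $a_{iz}$ be 1 if $i$ is an anchor, the prescribed label if $i$ is fixed, and missing if $i$ is free.

**Lemma 4.** $n(\Lambda_\Sigma-n)=\mathrm{OPT}+o(1)$ as $k\to\infty$, uniformly over all instances.

**Proof of Lemma 4:** For a completion $\mathbf X$ and $\mathbf u>\mathbf 0$, put $F=\sum_{i<j}\psi(x_{ij}u_j/u_i)$. The symmetric part of $\mathbf X[\log\mathbf u]$ is $\mathbf J+\mathbf H$, where $\mathbf H\ge0$ and the elements of $\mathbf H$ sum to $F$. Its Perron eigenvalue $\lambda'$ is at least $\lambda_{max}(\mathbf X)$, as the Rayleigh quotient at a Perron vector of $\mathbf X[\log\mathbf u]$ shows.

Let $\mathbf q$ be the Perron vector of $\mathbf J+\mathbf H$ with sum 1. Then $\lambda'\|\mathbf q\|\le1+F\|\mathbf q\|$ and $\lambda'\le n+F\|\mathbf q\|$. If $F<n$, it follows that

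$$\lambda_{max}(\mathbf X)\le n+\frac F{n-F}.$$

An optimal labelling, extended by 1 on the anchors, gives $\mathbf u$ and a completion in $\Sigma$ with $F=\mathrm{OPT}$. This proves the upper bound.

Conversely, let $\mathbf X$ attain $\Lambda_\Sigma$. Apply Proposition 1(b) to the complete matrix $\mathbf X$, with $\mathbf q=\mathbf 1$. We obtain $\mathbf u$ with $F\le n(\Lambda_\Sigma-n)=O(k^2)$. Some anchor $z$ satisfies $\sum_{i\le k}\psi(x_{iz}u_z/u_i)\le F/k^7$.

The labels $s_i=x_{iz}$ are admissible. Since $\psi(t)\ge\log^2t$, we have $s_j/s_i=(1+O(k^{-5/2}))\,u_j/u_i$. Hence

$$\mathrm{OPT}\le F+O(k^{-5/2})(F+k^2)\le n(\Lambda_\Sigma-n)+o(1).\qquad\square$$

**Proof of Theorem 4:** We reduce from unweighted Max-Cut [16]. Take a graph with $\nu$ vertices and edges altogether, and with maximum cut size $\mathrm{MC}$. Orient it, and let $b_{ve}\in\{0,\pm1\}$ be its incidence numbers. Then

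$$\max\Big\{\sum_{v,e}b_{ve}\xi_v\xi_e:\ \xi_v,\xi_e\in[-1,1]\Big\}=2\,\mathrm{MC},\tag{13}$$

and the maximum is attained at values $\pm1$.

Choose a prime $p$ between $\nu^5$ and $2\nu^5$. For $j=0,\dots,p-1$, create a free vertex $(v,j)$ of the *first type* for each vertex $v$, and a free vertex $(e,j)$ of the *second type* for each edge $e$. The element between $(v,j)$ and $(e,j')$ is known, and equal to 1, if

$$(jj'\bmod p)<(1+b_{ve})p/21.\tag{14}$$

All elements not specified here or below are missing.

For $a\in\{1,2,3\}$, we can *attach* the term $\psi(s_i/a)$ to a free vertex $i$. To do so, add a vertex $z$ fixed at 1 and set $c_{iz}=a$. The missing pairs at $z$ cost nothing.

*Proper labellings.* Call a labelling *proper* if the vertices of the first type have labels in $\{1,2\}$ and those of the second type have labels in $\{1,3\}$. Encode the label 1 by $\xi_i=-1$ and the other label by $\xi_i=1$.

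Pairs of the same type then cost nothing. Now consider a pair of different types, with labels $(1,1)$, $(2,1)$, $(1,3)$ or $(2,3)$. Its cost is $0,0,0,\frac1{12}$, respectively, if it is missing, and $0,\frac12,\frac43,\frac16$ if it is known. Up to affine terms, the cost is therefore

$$\tfrac1{48}(1-21\chi)\,\xi_i\xi_{i'},$$

where $\chi=1$ for a known pair and $\chi=0$ otherwise.

Attached terms change the coefficient of $\xi_i$ by $\pm\frac14$ for the first type (with $a=1,2$) and by $\pm\frac23$ for the second (with $a=1,3$). Attach $O(\nu p)$ terms to each free vertex, so that all linear coefficients have absolute value at most 1.

*Forcing proper labels.* Let $K$ be a positive integer, and add $12K$ vertices fixed at 3. Each contributes $\varphi(s)=\min_{a\in\Sigma}\psi(as/3)$ at a free vertex with label $s$. Note that $\varphi(1)=\varphi(3)=0$ and $\varphi(2)=\frac1{12}$. Attach further terms so that the total contribution of this step at a free vertex is

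$$K\big(\psi(s)+3\psi(s/2)+12\varphi(s)\big)\qquad\text{or}\qquad K\big(\psi(s)+\psi(s/3)+12\varphi(s)\big),$$

according to its type.

The first expression equals $\frac32K$ on $\{1,2\}$ and is at least $\frac{11}6K$ elsewhere in $\Sigma$. The second equals $\frac43K$ on $\{1,3\}$ and is at least $\frac53K$ elsewhere. All other terms involving a given free vertex total $O(\nu p)$. If $K$ is a sufficiently large constant multiple of $\nu p$, every optimal labelling is therefore proper.

*The optimum.* Fix $v$ and $e$. By (14), $1-21\chi=g(jj')$ for a function $g$ on $\mathbb Z_p$. Its mean is $-b_{ve}+O(1/p)$. Summing a geometric series shows that its $h$-th Fourier coefficient is $O(1/\min\{h,p-h\})$ for $0<h<p$. For these $h$, the matrix $[e^{2\pi\mathrm ihjj'/p}]_{j,j'}$ has spectral norm $\sqrt p$. Hence the $p\times p$ matrix $[g(jj')]$ differs from $-b_{ve}\mathbf J$ by $O(\sqrt p\log p)$ in spectral norm.

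Let $\xi_v$ and $\xi_e$ be the averages of the signs $\xi_i$ over the corresponding blocks. The cost of a proper labelling is then

$$C_0-\frac{p^2}{48}\sum_{v,e}b_{ve}\xi_v\xi_e+O(\nu^2p^{3/2}\log p),$$

where the rational constant $C_0$ is computable in polynomial time. Since $p\ge\nu^5$, (13) and Lemma 4 give

$$n(\Lambda_\Sigma-n)=C_0-\frac{p^2}{24}\mathrm{MC}+o(p^2).$$

For all sufficiently large $\nu$ and every integer $t$, it follows that

$$\mathrm{MC}\ge t\iff\Lambda_\Sigma\le n+\frac1n\Big(C_0-\frac{p^2}{24}\big(t-\tfrac12\big)\Big).$$

The construction takes polynomial time. Every free vertex is adjacent to a fixed vertex, and every anchor is adjacent to all fixed vertices and all other anchors. Thus the diameter is at most 4. $\square$

## 7 Conclusion

For a connected graph, the eigenvalue-optimal completion is described by one vector of length $n$. This vector, the *EM* weights and the inconsistency can be computed within the bounds (2), and Lemma 3 certifies the result in $O(m)$ operations. The Eigenvector Method is thus solvable in nearly linear time, like the Logarithmic Least Squares Method, whenever $U$ is polynomially bounded. The same holds whenever $S$ is polynomially bounded and the diameter is polylogarithmic. Restricting the missing elements to Saaty's discrete scale makes the problem NP-hard, already at diameter 4.

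The upper bounds are asymptotic operation counts. The algorithm has not been implemented, and its bit complexity has not been analyzed. We have not proved a nearly linear bound for instances in which both $D$ and $\log U$ are large, nor for the variant in which the missing elements are confined to the interval $[1/9,9]$. Both questions remain for future research.
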